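\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{discussion}{Discussion}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{A Short Regret Analysis of Retry-Based Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of \citet{tong2026} for ReMax, the bandit algorithm that maximizes the posterior expected best of $M$ virtual draws. The idea is to compare each arm with a hypothetical arm of known value. This gives two inequalities about a single round, and summing them over rounds proves the instance-dependent $O(\sqrt{(M-1)KT\log T})$ bound for $K$ Gaussian arms. We need no further assumption, lose nothing in any parameter, and obtain explicit constants. One more single-round inequality gives their asymptotic bound for distinct means, which meets the Lai--Robbins bound when $M=2$. The proofs use no stopping times, potential functions, or comparisons between the sample counts of different arms.
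\end{abstract}

\section{Introduction}

A stochastic bandit algorithm must stop pulling an inferior arm once it has seen enough of it, and it must return to the best arm after an unlucky start. Both properties have compact proofs for upper confidence bound methods \citep{auer2002}. For Thompson sampling \citep{thompson1933}, the first asymptotically optimal analysis had to show that the best arm is pulled often \citep{kaufmann2012}. \citet{agrawal2013} replaced that step by an inequality between two sampling probabilities in a single round.

ReMax \citep{koyamada2022,nishimori2026} scores a sampling distribution by the best of $M$ attempts. \citet{tong2026} analyzed its regret for Gaussian rewards. Their main theorem is a finite-time bound of order $\sqrt{(M-1)KT\log T}$. A second theorem gives logarithmic regret when all means are distinct. Theirs is the only analysis we know of. It uses fifteen lemmas, eleven of them for the finite-time bound. The difficulty is that the sampling distribution is defined implicitly, and the maximum couples all the arms.

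We show that ReMax also admits a single-round analysis. We ask how much an extra arm of known value $c$ would add to the maximum. Comparing a real arm with this \emph{reference arm} involves the posterior variance of only one arm, and we are free to choose $c$. Calibration against a known arm is familiar from the Gittins index \citep{gittins1979}. Here it serves only as a proof device.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We prove an analogue for ReMax of the Agrawal--Goyal inequality (Lemma~\ref{lem:sat}). We also bound the optimal arm's expected improvement over any level by a quantity that can be summed directly over rounds (Lemma~\ref{lem:rec}).
\item From these two lemmas we derive the main theorem of \citet{tong2026} at full strength (Theorem~\ref{thm:main}).
\item With one further lemma we derive their asymptotic theorem (Theorem~\ref{thm:asym}).
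\end{enumerate}
Discussion~\ref{disc} lists the steps that come from earlier work. All of them are proved again here.

\section{The ReMax Bandit Algorithm}
\label{sec:alg}

\subsection{Bandit Setting}

There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. All rewards are independent, and those of arm $i$ have law $\N(\mu_i,1)$. Put $\Delta_j:=\mu_1-\mu_j$, $\Delta_{\min}:=\Delta_2$ and $\Delta_{\max}:=\Delta_K$. The arm pulled in round $t$ is $I(t)$. Before that round, arm $i$ has been pulled $N_i(t)$ times and has empirical mean $\hat\mu_i(t)$. The regret is $\Reg(T):=\sum_{j>1}\Delta_jN_j(T+1)$.

\subsection{Objective and Sampling Rule}

Let $M\ge2$ be an integer and $r:=M-1$. ReMax pulls each arm once. In each round $t>K$ it forms the posterior $\Pi_{t-1}:=\bigotimes_i\N(\hat\mu_i(t),1/N_i(t))$ and takes any maximizer $\pi_t$, over the probability simplex, of
\begin{equation}\label{eq:obj}
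J_t(\pi):=\sum_{a\in[K]^M}\pi_{a_1}\cdots\pi_{a_M}\,
\E_{\bm\theta\sim\Pi_{t-1}}\Bigl[\max_{m\le M}\theta_{a_m}\Bigr].
\end{equation}
It then draws $I(t)\sim\pi_t$ with fresh randomness.

\subsection{Expected-Improvement Balance}

Given the history, draw $\bm\theta\sim\Pi_{t-1}$ and $A_1,\dots,A_r\sim\pi_t$, all independently, and set $W:=\max_{m\le r}\theta_{A_m}$. We write $\E_t$ for expectation over these virtual draws alone. The marginal expected improvement (EI) of arm $i$ and its largest value are
\[
\bar s_{t,i}:=\E_t(\theta_i-W)_+,\qquad \lambda_t:=\max_i\bar s_{t,i}.
\]
We use the optimality of $\pi_t$ only through the following condition of \citet[Proposition~1]{tong2026}, proved in Appendix~\ref{app:balance}.

\begin{proposition}[Expected-improvement balance]\label{prop:balance}
If $\pi_{t,i}>0$, then $\bar s_{t,i}=\lambda_t$.
\end{proposition}

A reference arm of known value $c$ would have marginal EI
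\[
\psi_t(c):=\E_t(c-W)_+ .
\]
For fixed $\bm\theta$, this quantity appears in the policy gradient of \citet{nishimori2026}. Since $W$ is integrable, $\psi_t$ is continuous, with limit $0$ at $-\infty$ and limit $\infty$ at $+\infty$.

\section{Regret Analysis}

\subsection{Main Results}

\begin{theorem}[Finite-time regret bound]\label{thm:main}
In the setting of Section~\ref{sec:alg}, for all $T\ge K$ and $0<\varepsilon\le\min\{1,\Delta_{\min}/5\}$,
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le
\underbrace{\sum_{j>1}\Bigl(\frac{4\Delta_j}{\varepsilon^2}+\frac{67\,r\log(2T)}{\Delta_j}\Bigr)}_{\textit{Saturation}}
+\underbrace{108\,\Delta_{\max}\sqrt{MKT\log(2T)}\,\frac{\log(2/\varepsilon)}{\varepsilon^3}}_{\textit{Underestimation}} .
\end{equation}
In particular, with $D_j^\varepsilon:=(\Delta_j-\frac32\varepsilon)^2/2$ and $C=216$,
\begin{align}
\E[\Reg(T)]\le{}&\frac{C}{\varepsilon^2}\sum_{j>1}\Delta_j
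+Cr\sum_{j>1}\frac{\Delta_j}{D_j^\varepsilon}
\log\biggl(1+2T\Bigl(\frac{4}{\sqrt\pi\,\Delta_j}\Bigr)^{1/r}\biggr)\notag\\
&+C\Delta_{\max}\sqrt{rKT\log(T+1)}\,\frac{\log(2/\varepsilon)}{\varepsilon^3}.\label{eq:source}
\end{align}
\end{theorem}

Theorem~1 of \citet{tong2026} is \eqref{eq:source} with an unspecified universal $C$ and two more positive terms on the right. Ties among suboptimal arms are allowed. Without ties, we also obtain their Theorem~2.

\begin{theorem}[Asymptotic regret bound]\label{thm:asym}
If moreover $\mu_1>\mu_2>\dots>\mu_K$, then
\[
\limsup_{T\to\infty}\frac{\E[N_j(T+1)]}{\log T}\le\frac{2r}{\Delta_j^2}\quad(j>1),
\qquad
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\le\sum_{j>1}\frac{2r}{\Delta_j}.
\]
\end{theorem}

For $M=2$ these are the constants in the lower bound of \citet{lai1985}.

\subsection{Proof Sketch}

Call a round \emph{underestimated} if $\hat\mu_1(t)\le b:=\mu_1-\varepsilon$. Our aim is to find single-round bounds that are linear in $\pi_t$. Such bounds are easy to sum, because in expectation $\pi_{t,i}$ can be replaced by the indicator that arm $i$ is pulled. Appendices~\ref{app:main} and~\ref{app:asym} give the complete proofs.

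\paragraph{Saturation Term}
Place the reference arm between $\hat\mu_j(t)$ and $\hat\mu_1(t)$. If its EI is at most $\lambda_t$, then arm $j$ can be in the support only by matching an arm of higher mean. This forces $\pi_{t,j}$ to be exponentially small in $N_j(t)$. Otherwise arm $1$ is beaten by an arm of lower mean, which forces $\pi_{t,j}/\pi_{t,1}$ to be exponentially small in $N_1(t)$. Each alternative involves one sample count, so each can be summed separately.

\paragraph{Underestimation Term}
Now choose the reference arm whose EI is $\lambda_t/2$. Comparing it with the support shows that $\lambda_t^2$ is at most the $\pi_t$-average of the posterior variances. It follows that the squared EI of arm $1$ over $b$ is at most a $\pi_t$-average of terms of typical size $M/N_i(t)$. Over $T$ rounds these add up to $O(MK\log T)$. A Gaussian integral over the depth of the underestimation completes the bound.

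\paragraph{Asymptotic Regret}
For distinct means, the terms $M/N_i(t)$ can be replaced by summable ones, so the expected number of underestimated rounds is finite. The sharp constant comes from the same saturation bound, with the reference arm placed close to $\mu_1$.

\begin{discussion}[Relation to earlier proofs]\label{disc}
From \citet{tong2026} we keep the split into underestimated and other rounds, the grouping by $N_1(t)$, the integral representation \eqref{eq:cdf} with its bound $F\ge\pi_j$, the interpolation in \eqref{eq:block}, and the Gaussian estimates leading to \eqref{eq:avg}. Inequality \eqref{eq:lambda} is their Lemma~3, with a new proof and half the constant. Lemma~\ref{lem:sep} uses their idea of testing the balance condition at the lowest well-estimated arm. The use of a level between the two means, and the charging of suboptimal pulls to pulls of arm $1$, follow \citet{agrawal2013}.

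The savings come from three places.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \citet{tong2026} compare arm $j$ directly with arm $1$, which helps only when both counts are large. They therefore need a dominance lemma for the first theorem, and a count-ratio analysis with a separate waiting-time bound for the second. Lemma~\ref{lem:sat} replaces all of these.
\item They sort the arms into three classes by count and empirical mean, and split the underestimated rounds by the probabilities of these classes. Lemma~\ref{lem:rec} holds in every round, so no such cases arise.
\item The counting inequality \eqref{eq:charge} replaces both of their stopped potential arguments, and no time-uniform deviation bound is needed.
\end{itemize}
\end{discussion}

\appendix

\section{Proof of Proposition~\ref{prop:balance}}
\label{app:balance}

The coefficients of the polynomial \eqref{eq:obj} are symmetric in $a_1,\dots,a_M$, so
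\[
\partial_iJ_t(\pi_t)=M\,\E_t\max\{\theta_i,W\}=M(\bar s_{t,i}+\E_tW).
\]
If $\pi_{t,i}>0$ and $\bar s_{t,i}<\bar s_{t,k}$, then moving a little mass from arm $i$ to arm $k$ increases $J_t$. This contradicts the choice of $\pi_t$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Setup and decomposition}

Let $b:=\mu_1-\varepsilon$. Let $U$ be the number of underestimated rounds, that is, rounds $K<t\le T$ with $\hat\mu_1(t)\le b$. Let $S_j$ be the number of pulls of arm $j$ in all other rounds up to $T$. Then
\begin{equation}\label{eq:split}
N_j(T+1)\le S_j+U,\qquad \Reg(T)\le\sum_{j>1}\Delta_jS_j+\Delta_{\max}U .
\end{equation}

\paragraph{Counting}
As usual \citep[Chapter~4]{lattimore2020}, draw a table $\mathcal X$ of all rewards in advance. Let $\hat\mu_{i,k}\sim\N(\mu_i,1/k)$ be the mean of the first $k$ rewards of arm $i$. Given $\mathcal X$ and the history, $I(t)$ still has law $\pi_t$. Also, arm $i$ is pulled at most once at each value of $N_i(t)$. Hence, for any nonnegative functions $f_1,f_2,\dots$ of $\mathcal X$,
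\begin{equation}\label{eq:charge}
\E\Bigl[\sum_{t=K+1}^T\pi_{t,i}f_{N_i(t)}\Bigm|\mathcal X\Bigr]
=\E\Bigl[\sum_{t=K+1}^T\ind\{I(t)=i\}f_{N_i(t)}\Bigm|\mathcal X\Bigr]
\le\sum_{k=1}^{T-1}f_k .
\end{equation}
We will also use $\sum_{k<T}1/k\le\log(2T)$ and $\sum_{k\ge1}e^{-ak}\le1/a$ for $a>0$.

\paragraph{Gaussian estimates}
Let $Z$ be standard normal with density $\phi$, and put
\[
h(y):=\E(Z-y)_+=\phi(y)\int_0^\infty x\,e^{-xy-x^2/2}\dd x .
\]
If $\theta\sim\N(m,1/n)$ and $y=\sqrt n\,(c-m)$, then $\E(\theta-c)_+=h(y)/\sqrt n$ and $\E(c-\theta)_+=h(-y)/\sqrt n$. For $y\ge0$,
\begin{equation}\label{eq:h}
\frac{\phi(y)}{9(1+y^2)}\le h(y)\le\phi(y),\qquad \frac{h(y)}{h(-y)}\le e^{-y^2/2}.
\end{equation}
For the lower bound, restrict the integral to $x\le(1+y^2)^{-1/2}$, where the exponential is at least $e^{-3/2}>2/9$. For the upper bound, drop $e^{-xy}$. The ratio bound then follows from $h(-y)\ge h(0)=\phi(0)$.

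\subsection{Two single-round inequalities}

In both lemmas we fix a round and omit $t$ from $\pi_i,N_i,\hat\mu_i,\bar s_i,\lambda$ and $\psi$.

\begin{lemma}[Saturation]\label{lem:sat}
If $\hat\mu_j\le c<\hat\mu_1$, then
\[
\pi_j\le e^{-N_j(c-\hat\mu_j)^2/(2r)}+\frac{2\pi_1}{e^{N_1(\hat\mu_1-c)^2/(2r)}-1}.
\]
\end{lemma}

\begin{proof}
Let $F(u):=\sum_i\pi_i\ind\{\theta_i\le u\}$. Given $\bm\theta$, the event $\{W\le u\}$ has probability $F(u)^r$. So, with oriented integrals,
\begin{equation}\label{eq:cdf}
\bar s_i-\psi(c)=\E_t\int_c^{\theta_i}\ind\{W\le u\}\dd u=\E_t\int_c^{\theta_i}F(u)^r\dd u .
\end{equation}

Suppose first that $\psi(c)\le\lambda$. We may assume $\pi_j>0$, so that $\bar s_j=\lambda$. We have $F\le1$ everywhere and $F\ge\pi_j$ on $[\theta_j,\infty)$. Hence
\[
0\le\bar s_j-\psi(c)\le\E_t(\theta_j-c)_+-\pi_j^r\,\E_t(c-\theta_j)_+ .
\]
The ratio bound in \eqref{eq:h} gives $\pi_j^r\le e^{-N_j(c-\hat\mu_j)^2/2}$, so the first term bounds $\pi_j$.

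Suppose now that $\psi(c)>\lambda$. The variable $Y:=\sum_{i>1}\pi_i\ind\{\theta_i\le c\}$ is independent of $\theta_1$. We have $F\ge Y$ on $[c,\infty)$ and $F\le Y+\pi_1$ on $(-\infty,c]$. Hence
\[
0\ge\bar s_1-\psi(c)\ge\E_t(\theta_1-c)_+\;\E_t[Y^r]-\E_t(c-\theta_1)_+\;\E_t[(Y+\pi_1)^r].
\]
Write $\|Y\|_r:=(\E_t[Y^r])^{1/r}$. The ratio bound and Minkowski's inequality give
\[
e^{N_1(\hat\mu_1-c)^2/(2r)}\,\|Y\|_r\le\|Y+\pi_1\|_r\le\|Y\|_r+\pi_1 .
\]
Since $\hat\mu_j\le c$, we have $\|Y\|_r\ge\E_tY\ge\pi_j/2$. So the second term bounds $\pi_j$.
\end{proof}

\begin{lemma}[Recovery]\label{lem:rec}
In every round,
\[
\bigl(\E_t(\theta_1-b)_+\bigr)^2\le M\sum_i\pi_i\Bigl(\frac2{N_i}+(\hat\mu_i-b)_+^2\Bigr).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:lambda}
\lambda^2\le V:=\sum_i\pi_i/N_i .
\end{equation}
Assume $\lambda>0$ and choose $c$ with $\psi(c)=\lambda/2$. Every arm in the support satisfies $\lambda=\bar s_i\le\E_t(\theta_i-c)_++\psi(c)$, and so $\E_t(\theta_i-c)_+\ge\lambda/2$. Since $W\ge\theta_{A_1}$, we also have $\sum_i\pi_i\E_t(c-\theta_i)_+\ge\psi(c)=\lambda/2$. Therefore
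\[
\lambda^2\le4\sum_i\pi_i\,\E_t(\theta_i-c)_+\,\E_t(c-\theta_i)_+
=\sum_i\pi_i\Bigl[\bigl(\E_t|\theta_i-c|\bigr)^2-(\hat\mu_i-c)^2\Bigr]\le V,
\]
because each bracket is at most the variance of $\theta_i$. Next,
\begin{equation}\label{eq:tri}
\E_t(\theta_1-b)_+\le\bar s_1+\E_t(W-b)_+\le\lambda+\E_t(W-b)_+ .
\end{equation}
Bounding the maximum by a sum gives
\[
\E_t[(W-b)_+^2]\le r\sum_i\pi_i\E_t[(\theta_i-b)_+^2]\le rQ,
\qquad Q:=\sum_i\pi_i\Bigl(\frac1{N_i}+(\hat\mu_i-b)_+^2\Bigr),
\]
where we used $(\theta_i-b)_+\le|\theta_i-\hat\mu_i+(\hat\mu_i-b)_+|$. By Cauchy--Schwarz, the right side of \eqref{eq:tri} is at most $\sqrt V+\sqrt{rQ}\le\sqrt{(1+r)(V+Q)}$.
\end{proof}

\subsection{The underestimation term}

Let $U_n$ count the underestimated rounds with $N_1(t)=n$, so that $U=\sum_nU_n$. Put
\[
y_n:=\sqrt n\,(b-\hat\mu_{1,n}),\qquad \EI_n:=h(y_n)/\sqrt n .
\]
Then $U_n=0$ unless $y_n\ge0$. In each round counted by $U_n$ we have $\E_t(\theta_1-b)_+=\EI_n$ and $(\hat\mu_1(t)-b)_+=0$. Since $\mu_i\le b$ for $i>1$, Lemma~\ref{lem:rec} gives
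\[
\EI_n^2\,U_n\le M\sum_i\sum_{t=K+1}^T\pi_{t,i}\Bigl(\frac2{N_i(t)}+\ind\{i>1\}(\hat\mu_i(t)-\mu_i)^2\Bigr).
\]
Apply \eqref{eq:charge} to each arm and take expectations given $y_n$. For $i>1$, the variable $(\hat\mu_{i,k}-\mu_i)^2$ is independent of $y_n$ and has mean $1/k$. So each arm contributes at most $3M\log(2T)$. As $U_n\le T$,
\begin{equation}\label{eq:block}
\E[U_n\mid y_n]\le\min\Bigl\{T,\frac{3MK\log(2T)}{\EI_n^2}\Bigr\}\le\frac{\sqrt{3MKT\log(2T)}}{\EI_n}.
\end{equation}

It remains to average over $y_n$, whose density is $\phi(y)\,e^{-\varepsilon\sqrt n\,y-n\varepsilon^2/2}$. By \eqref{eq:h}, for any measurable $g\ge0$,
\begin{equation}\label{eq:avg}
\E\Bigl[\frac{g(y_n)\ind\{y_n\ge0\}}{\EI_n}\Bigr]
\le9\sqrt n\,e^{-n\varepsilon^2/2}\int_0^\infty g(y)(1+y^2)\,e^{-\varepsilon\sqrt n\,y}\dd y .
\end{equation}
For $g=1$ the right side equals $9e^{-n\varepsilon^2/2}\bigl(\frac1\varepsilon+\frac2{n\varepsilon^3}\bigr)$. Because $\varepsilon\le1$,
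\[
\sum_{n\ge1}\frac{e^{-n\varepsilon^2/2}}n=-\log\bigl(1-e^{-\varepsilon^2/2}\bigr)\le\log\Bigl(1+\frac2{\varepsilon^2}\Bigr)\le2\log\frac2\varepsilon .
\]
The sum of \eqref{eq:avg} over $n$ is thus at most $(18+36\log(2/\varepsilon))/\varepsilon^3\le62\log(2/\varepsilon)/\varepsilon^3$. Since $62\sqrt3<108$,
\begin{equation}\label{eq:U}
\E[U]\le108\sqrt{MKT\log(2T)}\,\frac{\log(2/\varepsilon)}{\varepsilon^3}.
\end{equation}

\subsection{The saturation term}

Fix $j>1$ and any $x,z>0$ with $x+z=\Delta_j-2\varepsilon$. Besides its initial pull, arm $j$ is pulled at most $2r\log T/x^2$ times while $N_j(t)<2r\log T/x^2$. By \eqref{eq:charge} and the Gaussian tail bound, its expected number of pulls with $\hat\mu_j(t)>\mu_j+\varepsilon$ is at most $\sum_ke^{-k\varepsilon^2/2}\le2/\varepsilon^2$. In every other round that is not underestimated, Lemma~\ref{lem:sat} with $c:=\mu_j+\varepsilon+x=b-z$ gives
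\[
\pi_{t,j}\le\frac1T+\frac{2\pi_{t,1}}{e^{N_1(t)z^2/(2r)}-1}.
\]
Summing over these rounds and applying \eqref{eq:charge} to arm $1$ yields
\begin{equation}\label{eq:S}
\E[S_j]\le2+\frac2{\varepsilon^2}+\frac{2r\log T}{x^2}+\sum_{n=1}^{T-1}\frac2{e^{nz^2/(2r)}-1}.
\end{equation}

\subsection{Completion of the proof}

Take $x=z=\Delta_j/2-\varepsilon\ge0.3\,\Delta_j$ in \eqref{eq:S}. Since $e^u-1\ge u$,
\[
\E[S_j]\le\frac4{\varepsilon^2}+\frac{6r\log(2T)}{x^2}\le\frac4{\varepsilon^2}+\frac{67\,r\log(2T)}{\Delta_j^2}.
\]
With \eqref{eq:split} and \eqref{eq:U}, this proves \eqref{eq:main}.

To deduce \eqref{eq:source}, let $L_j$ be the logarithm in its second sum. Then $L_j\ge\log(2T\Delta_j^{-1/r})$, so $r\log(2T)\le rL_j+\log\Delta_j\le rL_j+\Delta_j^2$. As $0<D_j^\varepsilon\le\Delta_j^2$ and $\varepsilon\le1$,
\[
\frac{r\log(2T)}{\Delta_j}\le\frac{r\Delta_j}{D_j^\varepsilon}L_j+\frac{\Delta_j}{\varepsilon^2}.
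\]
For the last term use $M\log(2T)\le4r\log(T+1)$. \qed

\section{Proof of Theorem~\ref{thm:asym}}
\label{app:asym}

We keep the notation of Appendix~\ref{app:main}. Fix $\varepsilon\in(0,1]$ with $5\varepsilon\le\mu_i-\mu_{i+1}$ for all $i<K$.

\subsection{A recovery inequality for distinct means}

Let $d_i:=(|\theta_i-\mu_i|-\varepsilon)_+$ be the distance from $\theta_i$ to $[\mu_i-\varepsilon,\mu_i+\varepsilon]$, and let $w_i:=\E_td_i$. When $N_i(t)=k$, this is a function of $\hat\mu_{i,k}$, which we denote by $w_{i,k}$.

\begin{lemma}[Recovery for distinct means]\label{lem:sep}
In every underestimated round and for every $\delta>0$,
\[
\E_t(\theta_1-b)_+\le\delta+(r+2)\sum_i\pi_iw_i+2\Delta_{\max}\sum_{i>1}\pi_i\ind\{w_i>\delta\}.
\]
\end{lemma}

\begin{proof}
We bound the two terms on the right of \eqref{eq:tri}. Put $\bar w:=\sum_i\pi_iw_i$. Let $\ell$ be the largest index in the support with $w_\ell\le\bar w+\delta$. It exists because $\bar w$ is an average over the support. Since the means are more than $2\varepsilon$ apart, every arm $i$ satisfies
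\[
(\theta_\ell-\theta_i)_+\le d_\ell+d_i+2\Delta_{\max}\ind\{i>\ell\}.
\]
Every $i>\ell$ in the support has $w_i>\delta$. Using $W\ge\theta_{A_1}$, we get
\[
\lambda=\bar s_\ell\le\sum_i\pi_i\E_t(\theta_\ell-\theta_i)_+\le\delta+2\bar w+2\Delta_{\max}\sum_{i>1}\pi_i\ind\{w_i>\delta\}.
\]
For $i>1$ we have $(\theta_i-b)_+\le d_i$. For arm $1$, the condition $\hat\mu_1\le b$ gives $\E_t(\theta_1-b)_+\le\E_t(b-\theta_1)_+\le w_1$. Hence $\E_t(W-b)_+\le r\sum_i\pi_i\E_t(\theta_i-b)_+\le r\bar w$.
\end{proof}

\subsection{The underestimation term is bounded}

Work on $\{y_n\ge0\}$, where $\EI_n\le1$. Sum Lemma~\ref{lem:sep} with $\delta=\EI_n/2$ over the rounds counted by $U_n$, and apply \eqref{eq:charge}. Arm $1$ has count $n$ in all these rounds, so
\[
\frac{\EI_n}2\,\E[U_n\mid\mathcal X]\le(r+2)w_{1,n}
+\sum_{i>1}\sum_{k\ge1}\Bigl((r+2)w_{i,k}+2\Delta_{\max}\ind\{w_{i,k}>\EI_n/2\}\Bigr).
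\]
Since $d_1\le|\theta_1-b|$, we have $w_{1,n}\le1+y_n$. For $i>1$, the variable $w_{i,k}$ is independent of $y_n$. A draw from $\N(\hat\mu_{i,k},1/k)$ has unconditional law $\N(\mu_i,2/k)$, so \eqref{eq:h} gives
\[
\E[w_{i,k}]=2\sqrt{2/k}\;h\bigl(\varepsilon\sqrt{k/2}\bigr)\le2e^{-k\varepsilon^2/4}.
\]
Thus $\sum_k\E[w_{i,k}]\le8/\varepsilon^2$, and by Markov's inequality
\[
\sum_{k\ge1}\Prob\bigl(w_{i,k}>\EI_n/2\mid y_n\bigr)
\le\int_0^\infty\min\Bigl\{1,\frac{4e^{-u\varepsilon^2/4}}{\EI_n}\Bigr\}\dd u
=\frac4{\varepsilon^2}\Bigl(1+\log\frac4{\EI_n}\Bigr).
\]
By \eqref{eq:h}, $\log(4/\EI_n)$ is at most a universal multiple of $n+y_n^2$. Altogether,
\[
\E[U_n\mid y_n]\le C'\,n(1+y_n^2)\,\frac{\ind\{y_n\ge0\}}{\EI_n},
\]
where $C'$ depends only on $K,M,\Delta_{\max}$ and $\varepsilon$. Now \eqref{eq:avg} with $g(y)=1+y^2$ gives, for every $T$,
\[
\E[U]\le9C'\sum_{n\ge1}n^{3/2}e^{-n\varepsilon^2/2}\int_0^\infty(1+y^2)^2e^{-\varepsilon y}\dd y<\infty .
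\]

\subsection{Completion of the proof}

Take $z=\varepsilon$ and $x=\Delta_j-3\varepsilon$ in \eqref{eq:S}. The series there converges, so \eqref{eq:split} gives
\[
\E[N_j(T+1)]\le\frac{2r\log T}{(\Delta_j-3\varepsilon)^2}+O(1)\qquad\text{as }T\to\infty .
\]
Dividing by $\log T$ and letting first $T\to\infty$ and then $\varepsilon\downarrow0$ proves the first claim. The second follows from the definition of $\Reg(T)$. \qed

\end{document}
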